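# Mirror-QUDIO: a tight trade-off between local updates and synchronizations for noiseless QUDIO-type VQE

Claude

*Autonomous unpublished manuscript*

**Abstract.** QUDIO and Shuffle-QUDIO distribute the variational quantum eigensolver (VQE) by dividing the Hamiltonian among $K$ processors, which take local gradient steps and occasionally synchronize. We determine how far this framework can be improved. We allow any balanced allocation of Hamiltonian terms, any learning rates up to the inverse smoothness constant, and any convex aggregation of past parameters. Gradients are exact, $K\ge2$ is fixed, and the goal is a gradient norm of at most $\epsilon$. Suppose that the number $R$ of synchronizations is at most a small constant times $\epsilon^{-2}$. With Lipschitz gradients, the optimal worst-case number of local steps is $\Theta(\epsilon^{-3})$, the same as without intermediate communication. With Lipschitz Hessians, it is $\Theta(\min\{\epsilon^{-3},\epsilon^{-9/2}/R\})$. The lower bounds hold on every run, even for schedules designed with full knowledge of the instance. They are realized by one layer of Pauli rotations on a specially constructed input state. The new regime is attained by Mirror-QUDIO, which cancels the drift of many short local steps with two longer steps and one average.

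## I. Introduction

Variational algorithms are among the main proposals for using near-term quantum processors. In VQE [1], a classical optimizer tunes a circuit to minimize the energy of a Hamiltonian with many Pauli terms. Every gradient requires measurements of these terms, so it is natural to share them among several processors.

QUDIO [2] gives each processor a fixed block of terms and averages the parameters after every $W$ local updates. A larger $W$ saves communication but biases the optimization. Shuffle-QUDIO, proposed by Qian, Du and Tao [3], redraws the partition at every step and is much less sensitive to $W$ in simulations. Its authors ask for further improvements through problem-specific allocation of the terms and through optimal aggregation. This raises the question of what the best such design can achieve.

Related lower bounds fall into three groups.

- The first concerns local stochastic gradient descent (SGD) with a constant learning rate and a prescribed sampling rule, for convex or Polyak–Łojasiewicz objectives [4–6].
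- The second allows arbitrary orderings of the terms, but concerns one machine, a constant learning rate and similar objectives [7, 8].
- The third is information-theoretic. For example, in convex stochastic optimization, accelerated minibatch or single-machine SGD is optimal up to logarithmic factors [9].

None of these limits a schedule that adapts its allocation, learning rates and aggregation to a known nonconvex loss. Ref. [10] notes the lack of a nonconvex lower bound even for ordinary local SGD.

Here we determine the trade-off for all such schedules, assuming exact gradients, bounded learning rates, convex aggregation and fixed $K$. The table gives the order of the optimal worst-case number of local steps. In it, $c>0$ is a small constant.

| Synchronizations | Lipschitz gradients | Lipschitz Hessians |
|---|---|---|
| $1\le R\le\epsilon^{-3/2}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
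| $\epsilon^{-3/2}\le R\le c\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-9/2}/R$ |
| $R\ge6\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

The upper bounds $\epsilon^{-2}$ and $\epsilon^{-3}$ are the known rates of gradient descent and of incremental gradient methods [11]. Our contributions are the lower bound for every schedule and the algorithm that attains $\epsilon^{-9/2}/R$. In both columns, saving a large constant factor in communication over gradient descent costs a power of $1/\epsilon$ in local steps.

Section II defines the framework. Section III presents the lower bound, and Section IV the matching algorithm. Section V discusses the scope of the results. Proofs are in the appendices.

## II. Preliminary

### A. Optimization of VQE

An instance consists of a Hamiltonian $H=\sum_{j=1}^M\alpha_jH_j$ with Pauli strings $H_j$, a state $\rho(\theta)=U(\theta)|\Psi\rangle\langle\Psi|U(\theta)^\dagger$ with $\theta\in\mathbb R^P$, and an initial point $\theta^0$. The loss is $L(\theta)=\mathrm{Tr}(\rho(\theta)H)$. A point is *$\epsilon$-stationary* if $\|\nabla L(\theta)\|\le\epsilon$.

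As in Ref. [3], assume that $K$ divides $M$. A *block* is a set $S\subset\{1,\dots,M\}$ of size $M/K$. Its normalized loss is

$$f_S(\theta)=K\sum_{j\in S}\alpha_j\mathrm{Tr}(\rho(\theta)H_j).$$

Thus $L=\frac1K\sum_kf_{S_k}$ for every partition into blocks.

For $p\in\{1,2\}$, call an instance *$p$-smooth* if every block satisfies

$$|f_S|\le1,\qquad\|D^if_S\|\le1\quad(1\le i\le p+1)$$

on $\mathbb R^P$, in Euclidean operator norm. The case $p=1$ is a normalized form of the assumptions in Ref. [3], namely bounded and Lipschitz gradients. The case $p=2$ adds Lipschitz Hessians. The dimension $P$ is unrestricted.

### B. Optimization of the distributed VQE

A *QUDIO-type scheme* starts all processors at $\theta^0$ and uses two operations.

1. **Local step.** Choose a partition into blocks $S_1,\dots,S_K$ and learning rates $\gamma_k\in[0,1]$. Processor $k$ replaces its parameters $\theta$ by $\theta-\gamma_k\nabla f_{S_k}(\theta)$.
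2. **Synchronization.** Move all processors to one point in the convex hull of all parameter vectors held so far.

The output is the last synchronized point. We write $T$ for the number of parallel local steps and $R\ge1$ for the number of synchronizations. Every choice, including when to synchronize, may be random, adaptive and dependent on the instance.

QUDIO and Shuffle-QUDIO with learning rate $\eta\le K$ are the cases $\gamma_k=\eta/K$. The average, random, median and weighted aggregations of Ref. [3] are all included, as are iterate averaging and returning to a checkpoint.

Let $T_p(R,\epsilon)$ be the least step budget with which some scheme finds an $\epsilon$-stationary point of every $p$-smooth instance using at most $R$ synchronizations.

## III. Lower bound for distributed VQE

### A. Instance descriptions

Choose weights $\xi_1,\dots,\xi_M$ with zero sum as follows.

- If $M>K$, take $\xi_1=M-1$ and all other weights $-1$, and put $\Xi=K-1$.
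- If $M=K$, use pairs $(1,-1)$, with one triple $(1,1,-2)$ when $K$ is odd, and put $\Xi=2$.

In both cases, the mean $\xi_S$ of the weights over any block satisfies $1\le|\xi_S|\le\Xi$.

Let $\ell=1/N$ for an integer $N\ge16$, and let $\delta=\ell^p$. Fix a smooth even function $G$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Fix also a smooth even convex function $\Lambda_0$ with $\Lambda_0(t)=|t|$ for $|t|\ge1$. We use four smooth $2\pi$-periodic functions:

- $g$ is the periodization of $G((x-1)/\ell)$.
- $\Lambda(x)=\ell\Lambda_0((x-1)/\ell)$ on $[0,3]$, with a continuation to $[3,2\pi]$ independent of $\ell$.
- $\psi$ is a fixed function with $\psi(x)=x^2/2$ on $[0,3]$.
- $V$ depends only on $\Xi$, with $V'=0$ on $[0,2]$, $V'\ge0$ on $[2,3]$ and $V'(3)=3\Xi$.

For $w=(x,y,z)$, define $\varphi(w)=\psi(x)-\psi(y)$ and

$$\begin{aligned}F(w)={}&V(x)+V(y)+\delta[\Lambda(x)+\Lambda(y)]-\sin(\delta z)\\&+4\delta\ell\,[1-g(x)g(y)]\,[1-\cos(z/\ell)].\end{aligned}\tag{1}$$

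The block losses will approximate a constant multiple of $F+\xi_S\varphi$. The first lemma realizes this landscape as a VQE.

**Lemma 1.** There are a constant $\mu\in(0,1/(24\Xi)]$ depending only on $\Xi$, trigonometric polynomials $\tilde F,\tilde\varphi$, a linear isometry $\iota:\mathbb R^3\to\mathbb R^P$, and a $p$-smooth instance with $\theta^0=0$, with the following properties. Writing $F_\xi=\tilde F+\xi\tilde\varphi$,

$$\sup_w\|\nabla F_\xi-\nabla(F+\xi\varphi)\|\le\delta/4\qquad(|\xi|\le\Xi),\tag{2}$$

$$\nabla f_S(\iota w)=\mu\,\iota\nabla F_{\xi_S}(w),\qquad\nabla L(\iota w)=\mu\,\iota\nabla F_0(w).\tag{3}$$

The instance has $M+O_\Xi(\delta^{-4})$ qubits. Its ansatz is one layer of commuting two-qubit Pauli rotations, each with its own parameter.

The proof is in Appendix A. By Eq. (3), every run stays in the range of $\iota$, and we identify $\iota w$ with $w$. A local step is then

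$$w^+=w-\eta\nabla F_\xi(w),\qquad0\le\eta\le\mu,\quad1\le|\xi|\le\Xi.\tag{4}$$

Call the set $\{|x-1|\le2\ell,\ |y-1|\le2\ell\}$ the *gate*. The last term of Eq. (1) places barriers along $z$ that can be crossed only inside the gate. However, a step along $\xi\nabla\varphi$ multiplies $xy$ by $1-\eta^2\xi^2$, whatever the sign of $\xi$. No allocation can cancel this loss, and it limits the time that a processor can spend in the gate.

**Lemma 2.** Every run on this instance has the following properties.

1. All parameter vectors lie in $\Omega=[0,3]^2\times[0,\infty)$.
2. At every point of $\Omega$ with $z\le1/\delta$, we have $\|\nabla L\|\ge\mu\delta/4$.
3. Consider $n$ consecutive steps of one processor without synchronization. The values of $\eta$ in those steps that start in the gate sum to at most $1+\sqrt{32\ell n}+C\delta n$, where $C$ is absolute.

### B. Complexity analysis

Lemma 2 leads to the lower bound. Both are proved in Appendix B.

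**Theorem 1.** Let $p\in\{1,2\}$, and let $K\ge2$ divide $M$. There is $c_0>0$, depending only on $K$, with the following property. For every $0<\epsilon\le c_0$, there is a $p$-smooth instance with $M$ terms on which every run of a QUDIO-type scheme with an $\epsilon$-stationary output satisfies

$$R+\sqrt{\epsilon^{1/p}RT}+\epsilon T\ge c_0\epsilon^{-2},\qquad T\ge c_0\epsilon^{-2}.\tag{5}$$

If $M=K$, then $c_0$ can be taken to be absolute.

For each accuracy, one instance works for all communication budgets. The bound also holds under global depolarizing noise, which only rescales the learning rates.

For $M=K$, the theorem limits the benefit of adding processors. Any run with $R\le c_0\epsilon^{-2}/3$ needs $\Omega(\epsilon^{-5/2})$ parallel steps, uniformly in $K$. Ordinary gradient descent on one processor needs $O(K\epsilon^{-2})$ block gradients, so it is faster once $\epsilon\ll K^{-2}$.

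Equation (5) also shows that Theorem 1 of Ref. [3] cannot hold as stated when $T$ counts iterations, as it does in the proof there. For fixed $K$ and $\eta=W^{-2/3}$, that statement would give $T=O(W^{2/3}\epsilon^{-2})$ and $R=O(W^{-1/3}\epsilon^{-2})$. This contradicts Eq. (5) for large fixed $W$ and small $\epsilon$. The proof there drops a factor $T$ when summing the per-step errors. This does not affect the numerical findings of that paper.

## IV. Mirror-QUDIO for VQE

### A. Algorithm descriptions

Fix a partition into blocks, with losses $f_1,\dots,f_K$. In a *mirrored cycle*, processor $k$ takes $2K$ steps with learning rate $\gamma$, on the blocks

$$k,\ k+1,\ \dots,\ k+K-1,\ k+K-1,\ \dots,\ k+1,\ k\pmod K.$$

At every step, the blocks in use form a partition.

The algorithm has a parameter $1\le\tau\le\epsilon^{-1/2}$. With a sufficiently small absolute constant $\kappa>0$, set

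$$r=\kappa\sqrt\epsilon,\quad m=\Big\lceil\frac{\tau^2}{\kappa r}\Big\rceil,\quad h=\frac\tau m,\quad\gamma=\frac h{2K},\quad s=2\gamma\tau,\quad b=s+\frac14,\quad\tau'=\tau+b.$$

Stage $n$ starts at a common point $\theta_n$, with $\theta_1=\theta^0$, and has three parts.

1. **Local updates.** Run mirrored cycles. Let $x_n(jh)$ be the parameters of processor 1 after $j$ cycles, and interpolate linearly. Stop at the first $j\le m$ with $\|x_n(jh)-\theta_n\|\ge r$, and call the stage *fast*. If there is no such $j$, stop after $m$ cycles and call it *slow*. Synchronize to the final parameters $u_n$ of processor 1.

2. **Correction.** After a fast stage, put $\theta_{n+1}=u_n$. After a slow stage, processor $k$ takes two steps on $f_k$, with learning rates $s$ and then $1/4$. Average the results to obtain $\theta_{n+1}$.

3. **Termination test.** For a slow stage, extend the path by $x_n(t)=u_n$ on $[\tau,\tau']$. Suppose that stages $n-1$ and $n$ are both slow and that $\|x_n(t)-x_{n-1}(t)\|\le\epsilon\tau'/2$ for some $t\in[0,\tau']$. Then output the sliding average

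$$Y(t)=\frac1{\tau'}\Big(\int_t^{\tau'}x_{n-1}+\int_0^tx_n\Big).\tag{6}$$

The output is a convex combination of past parameters, so this is a QUDIO-type scheme. It adapts to the instance only through distances between iterates.

The next lemma, proved in Appendix C, explains the correction. Let $v=\frac1K\sum_k\nabla^2f_k\nabla f_k$.

**Lemma 3.** On a 2-smooth instance, a mirrored cycle with linear interpolation $x(t)$, $0\le t\le h$, satisfies

$$x(h)-x(0)=-\int_0^h\nabla L(x(t))\,dt-\frac{\gamma h}2v(x(0))+O(h^3).\tag{7}$$

The correction after a slow stage satisfies

$$\theta_{n+1}-u_n=-b\nabla L(u_n)+\frac{\gamma\tau}2v(u_n)+O(s^2).\tag{8}$$

The implied constants are absolute.

Alternating the blocks and repeating a block therefore create opposite biases. To leading order, one correction removes the drift of all $m$ cycles.

### B. Convergence analysis

**Theorem 2.** There is an absolute constant $C$ with the following property. For $0<\epsilon\le1$ and $1\le\tau\le\epsilon^{-1/2}$, Mirror-QUDIO with exact gradients outputs an $\epsilon$-stationary point of any 2-smooth instance, using

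$$R\le\frac{C}{\tau\epsilon^2},\qquad T\le\frac{CK\tau}{\epsilon^{5/2}}.$$

The proof is in Appendix D. Appendix E combines Theorems 1 and 2 to obtain the trade-off.

**Theorem 3.** Fix $K\ge2$, and let $M$ be a multiple of $K$. There is $c>0$ such that, for $0<\epsilon\le c$ and $1\le R\le c\epsilon^{-2}$,

$$T_1(R,\epsilon)=\Theta(\epsilon^{-3}),\qquad T_2(R,\epsilon)=\Theta\big(\min\{\epsilon^{-3},\epsilon^{-9/2}/R\}\big).$$

For $0<\epsilon\le c$ and $R\ge6\epsilon^{-2}$, both quantities are $\Theta(\epsilon^{-2})$. All constants depend only on $K$.

Several ingredients of the algorithm are known. Mirrored orders go back to Strang splitting [12] and appear in FlipFlop [7]. Shifted orders across workers are used in Ref. [5]. The drift in Eq. (7) is the implicit regularization identified in Ref. [13]. The term $v$ in Eq. (8) is the familiar bias of federated averaging, which Ref. [14] removes by extrapolation with a negative weight. Restarting after sufficient movement is used in Ref. [15].

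The new step is to cancel the two biases against each other over long stages, using only nonnegative learning rates and weights. When $\tau\gg1$, a stage cannot be analyzed as a single gradient step, and a correction may raise the loss by far more than the progress per stage. We show that the sliding average (6) nevertheless descends.

## V. Discussion

With exact gradients and fixed $K$, we have determined the order of the best worst-case trade-off available from allocation, bounded learning rates and convex aggregation. With Lipschitz gradients alone, only the two extreme strategies matter. With Lipschitz Hessians, there is an intermediate range in which $RT$ is of order $\epsilon^{-9/2}$.

The lower bound concerns the QUDIO framework, and it indicates which changes are needed to go further. It does not cover momentum, extrapolation at the server, control variates [16], or accumulating several block gradients before a step. The last of these already solves the problem on one processor with $O(K\epsilon^{-2})$ block gradients. The hard instance is artificial and depends on $\epsilon$, so better allocation may still help for particular molecules.

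Mirror-QUDIO is designed to establish tightness. Between corrections it uses only one processor's trajectory, and we have not optimized its dependence on $K$. The sharp dependence on $K$, the effect of finitely many measurement shots, and the trade-off under higher smoothness are not settled here.

---

Appendices A and B establish the lower bound, and constants in them depend at most on $\Xi$. Appendices C and D analyze Mirror-QUDIO, and constants in them are absolute. Appendix E proves Theorem 3.

## Appendix A: Proof of Lemma 1

**Fourier bounds.** For $u(w)=\sum_\omega\hat u(\omega)e^{i\langle\omega,w\rangle}$, put

$$\|u\|_*=\sum_\omega|\hat u(\omega)|(1+\|\omega\|)^{p+1}.$$

All frequencies of $F$ and $\varphi$ lie in $\delta\mathbb Z^3$. We claim that $\|F\|_*+\|\varphi\|_*\le C$. The terms $\psi$, $V$ and $\sin(\delta z)$ clearly have bounded norm.

The function $\Lambda''$ is the periodization of $\ell^{-1}\Lambda_0''((x-1)/\ell)$ plus a fixed smooth function. Integration by parts therefore gives, for every $j$,

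$$|\hat g(k)|\le C_j\ell(1+\ell|k|)^{-j},\qquad k^2|\hat\Lambda(k)|\le C_j(1+\ell|k|)^{-j}.$$

The second estimate yields $\|\delta\Lambda\|_*\le C\delta\ell^{-p}=C$. The first yields $\sum_k|\hat g(k)|(1+\ell|k|)^{p+1}\le C$, and the same weighted sum is bounded for $1-\cos(z/\ell)$. Since $1+\|\omega\|\le\ell^{-1}\prod_{a=1}^3(1+\ell|\omega_a|)$, the last term of Eq. (1) has norm at most $C\delta\ell\cdot\ell^{-p-1}=C$. This proves the claim.

Deleting the frequencies with $\|\omega\|>J$ changes $\nabla u$ by at most $\|u\|_*/J$. An integer $J=O(1/\delta)$ therefore gives truncations $\tilde F,\tilde\varphi$ that satisfy Eq. (2). Write them as sums of terms $c_\nu\cos(\langle\omega_\nu,w\rangle+\beta_\nu)$ with $c_\nu>0$, over disjoint index sets $\mathcal N_0$ and $\mathcal N_1$ respectively. Then

$$\sum_\nu c_\nu(1+\|\omega_\nu\|)^{p+1}\le C.\tag{A1}$$

**Circuit.** Put $n=(2J/\delta)^2$, $P=3n$ and $A=\sum_\nu c_\nu$. We use a label register, a qubit numbered 0, three data registers of $n$ qubits each, and $M$ marker qubits.

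Identify the basis states of the data qubits with strings $\sigma\in\{\pm1\}^{3n}$ of $Z$-eigenvalues. Let $|D_\nu\rangle$ be the uniform superposition of the strings whose sum in register $a$ is $\sqrt n\,\omega_{\nu,a}$, for $a=1,2,3$. Such strings exist because $n$ is even and these sums are even integers of absolute value at most $n$.

Let $|\chi_\nu\rangle$ be a product state of the markers. In it, the Pauli operator $Z'_j$ of marker $j$ has expectation $1/|\xi_j|$ if $\nu\in\mathcal N_0$, and $\operatorname{sign}\xi_j$ if $\nu\in\mathcal N_1$. Define

$$|\Psi\rangle=\sum_\nu\sqrt{\frac{c_\nu}A}\,|\nu\rangle\,\frac{|0\rangle+e^{i\beta_\nu}|1\rangle}{\sqrt2}\,|D_\nu\rangle|\chi_\nu\rangle,\qquad U(\theta)=\prod_{l=1}^{3n}e^{-i\theta_lZ_0Z_l/2},$$

$$H_j=X_0Z'_j,\qquad\alpha_j=\mu A|\xi_j|/M.$$

Conditional on $\nu$ and $\sigma$, the expectation of $X_0$ is $\cos(\langle\sigma,\theta\rangle+\beta_\nu)$. Let $\mathcal C_\nu(\theta)$ be its average over the strings in $|D_\nu\rangle$. Each $H_j$ acts trivially on the label and data registers, so

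$$f_S=\mu\sum_{\nu\in\mathcal N_0}c_\nu\mathcal C_\nu+\mu\xi_S\sum_{\nu\in\mathcal N_1}c_\nu\mathcal C_\nu,\qquad L=\mu\sum_{\nu\in\mathcal N_0}c_\nu\mathcal C_\nu.$$

Let $\iota(x,y,z)=(x\mathbf1,y\mathbf1,z\mathbf1)/\sqrt n$. Every string in $|D_\nu\rangle$ satisfies $\langle\sigma,\iota w\rangle=\langle\omega_\nu,w\rangle$, and $\mathbb E\sigma=\iota\omega_\nu$. Hence

$$\nabla\mathcal C_\nu(\iota w)=-\sin(\langle\omega_\nu,w\rangle+\beta_\nu)\,\iota\omega_\nu,$$

which proves Eq. (3).

**Smoothness on all of $\mathbb R^P$.** Let $d$ be a unit vector, and obtain $d^\circ$ by subtracting from $d$ its mean in each register. Then

$$\langle\sigma,d\rangle=\langle\iota\omega_\nu,d\rangle+2\sum_{a=1}^3\sum_{l\in B_a}d^\circ_l,$$

where $B_a$ is the set of positions of $+1$ in register $a$. It is a uniformly random subset of a fixed size $k\le n$.

Hoeffding's comparison theorem [17, Theorem 4] states that a continuous convex function of a sum sampled without replacement has expectation at most that under sampling with replacement. A single sample here has mean zero, and its second and fourth moments are at most $1/n$. Each inner sum therefore has fourth moment at most $3k^2/n^2+k/n\le4$. Thus

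$$\big(\mathbb E\langle\sigma,d\rangle^4\big)^{1/4}\le\|\omega_\nu\|+6\sqrt2\le9(1+\|\omega_\nu\|).$$

Hölder's inequality gives $\|D^i\mathcal C_\nu\|\le9^i(1+\|\omega_\nu\|)^i$ for $0\le i\le3$. By Eq. (A1), a sufficiently small $\mu=\mu(\Xi)$ makes the instance $p$-smooth. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** *Part 1.* Smoothness and Eq. (3) give $\mu\|\nabla^2F_\xi\|\le1$. Each coordinate of the map (4) is therefore nondecreasing in its own variable. By Eqs. (1) and (2),

$$\partial_xF_\xi|_{x=0}<0,\qquad\partial_xF_\xi|_{x=3}\ge3\Xi+3\xi+\tfrac34\delta>0,\qquad\partial_zF_\xi|_{z=0}<0.$$

The same signs hold for $y$ as for $x$. Local steps thus preserve $\Omega$. Synchronizations preserve it because it is convex.

*Part 2.* Suppose that $|x-1|\ge\ell$. Every nonzero term of $\partial_xF$ has the sign of $x-1$, and $|\delta\Lambda'(x)|=\delta$. Hence $|\partial_xF|\ge\delta$. The same argument applies to $y$. If both coordinates are within $\ell$ of 1, then $g(x)g(y)=1$, so $|\partial_zF|=\delta\cos(\delta z)\ge\delta/2$. Equations (2) and (3) give the claim.

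*Part 3.* On $\Omega$ we have $\partial_xF_\xi=\xi x+V'(x)+O(\delta)$ and $\partial_yF_\xi=-\xi y+V'(y)+O(\delta)$, with absolute constants. Since $V'\ge0$ there,

$$0\le x^+\le(1-\eta\xi)x+C\delta\eta,\qquad0\le y^+\le(1+\eta\xi)y+C\delta\eta.$$

Put $I=\max\{xy,1/2\}$. Multiplying these bounds and using $|\xi|\ge1$ and $|\eta\xi|\le1$, we obtain

$$x^+y^+\le(1-\eta^2)I+C_1\delta\eta\le I-\eta^2/4+C_1^2\delta^2.$$

Every step therefore satisfies $I^+\le I+C_1^2\delta^2$. In the gate, $I\ge(1-2\ell)^2\ge3/4$, so $I-\eta^2/4\ge1/2$. A step that starts in the gate thus satisfies

$$I^+\le I-\eta^2/4+C_1^2\delta^2.$$

Values of $I$ in the gate differ by at most $8\ell$. Sum these inequalities from the start of the first gate step to the start of the last one. The gate steps other than the last then satisfy

$$\sum\eta^2\le32\ell+4C_1^2\delta^2n.$$

By the Cauchy–Schwarz inequality, their values of $\eta$ sum to at most $\sqrt{32\ell n}+2C_1\delta n$. The last step adds at most 1. ∎

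**Proof of Theorem 1.** Take the largest $N$ with $\mu\delta/4>\epsilon$. For small $\epsilon$, we have $N\ge16$, $\delta=\Theta(\epsilon)$ and $\ell=\Theta(\epsilon^{1/p})$. By Lemma 2, an $\epsilon$-stationary output has $z>1/\delta$.

Since $|\partial_zF_\xi|\le6\delta$, a step changes $z$ by at most $6\delta\eta\le\ell/4$. Synchronization cannot raise the largest value of $z$ visited so far. This gives $T\ge\delta^{-2}/6$.

For the other inequality, let $\zeta(z)$ be the Lebesgue measure of $\{t\in[0,z]:\sin(t/\ell)\ge3/4\}$. This function is nondecreasing and 1-Lipschitz, and $\zeta(1/\delta)\ge c_1/\delta$ for an absolute $c_1>0$.

A step that increases $\zeta$ must start at a point with $\sin(z/\ell)\ge1/2$. If this point were outside the gate, we would have $g(x)g(y)=0$ and

$$\partial_zF_\xi\ge2\delta-\delta-\delta/4>0,$$

so $z$ could not increase. Only gate steps increase $\zeta$, and each adds at most $6\delta\eta$.

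Let $n_j$ be the number of steps in the interval that ends at synchronization $j$. By Lemma 2, the largest value of $\zeta$ visited by any processor grows in this interval by at most $6\delta(1+\sqrt{32\ell n_j}+C\delta n_j)$. The synchronization itself does not increase it. Summing over $j$ and using $\sum_j\sqrt{n_j}\le\sqrt{RT}$ gives

$$c_1/\delta\le6\delta\big(R+\sqrt{32\ell RT}+C\delta T\big).$$

This proves Eq. (5). The constants depend only on $\Xi$, which equals 2 when $M=K$. ∎

## Appendix C: Proof of Lemma 3

Let $g_i$ and $A_i$ be the gradient and Hessian at $x(0)$ of the block used in step $i$ of the cycle. All iterates of the cycle lie within $h$ of $x(0)$. Taylor expansion gives

$$x(h)-x(0)=-\gamma\sum_ig_i+\gamma^2\sum_{l<i}A_ig_l+O(h^3).$$

The order is a palindrome, so $\sum_{l<i}A_ig_l=\sum_{l>i}A_ig_l$. Each of these sums therefore equals $\frac12[(2K)^2\nabla^2L\nabla L-2Kv]$. Hence

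$$x(h)-x(0)=-h\nabla L+\frac{h^2}2\nabla^2L\nabla L-\frac{\gamma h}2v+O(h^3),$$

with all functions evaluated at $x(0)$. Along the linear interpolation,

$$\int_0^h\nabla L(x(t))\,dt=h\nabla L-\frac{h^2}2\nabla^2L\nabla L+O(h^3).$$

These two identities give Eq. (7).

During the correction, processor $k$ moves by

$$-s\nabla f_k-\tfrac14\nabla f_k(u_n-s\nabla f_k)=-b\nabla f_k+\tfrac s4\nabla^2f_k\nabla f_k+O(s^2),$$

where omitted arguments are $u_n$. Averaging over $k$ and using $s=2\gamma\tau$ gives Eq. (8). ∎

## Appendix D: Proof of Theorem 2

Until the final count, all constants are independent of $\kappa$, which is taken sufficiently small. The parameters satisfy

$$h\le\kappa r/\tau,\qquad r\le\kappa/\tau,\qquad s\le\kappa r,\qquad b\le1/2.$$

Write $\Delta=r^2/\tau$. For a slow stage, let $X_n=\frac1{\tau'}\int_0^{\tau'}x_n$ be the mean of its extended path.

### 1. Preliminary estimates

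All gradients in a cycle are evaluated within $2h$ of any point of its interpolating segment. Thus, before the extension,

$$\|\dot x_n+\nabla L(x_n)\|\le2h\quad\text{almost everywhere}.\tag{D1}$$

A slow path stays within $r$ of its start, and a fast path stays within $2r$.

Suppose that stage $n$ is slow. Integrating Eq. (D1) gives $\|\int_0^\tau\nabla L(x_n)\|\le2r$. The path has diameter at most $2r$, so $\|\nabla L(u_n)\|\le4r$. Equation (8) and $\|v\|\le1$ then give $\|\theta_{n+1}-u_n\|\le3r$. The paths of stages $n$ and $n+1$ therefore lie in the ball of radius $6r$ around $\theta_n$.

Let $Q$ be the quadratic Taylor polynomial of $L$ at $\theta_n$. On this ball,

$$\|\nabla L-\nabla Q\|\le Cr^2\le C\kappa r/\tau,\qquad|L-Q|\le Cr^3\le C\kappa\Delta.\tag{D2}$$

Since $\nabla Q$ is affine, averaging it over the extended path gives

$$\|\nabla Q(X_n)\|\le(2r+4br)/\tau'+Cr^2\le5r/\tau.\tag{D3}$$

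### 2. Two consecutive slow stages

**Lemma 4.** Suppose that stages $n$ and $n+1$ are slow. If the termination test for this pair succeeds, its output is $\epsilon$-stationary. Otherwise, $L(X_{n+1})\le L(X_n)-\tau\epsilon^2/16$.

*Proof.* The sliding average of these two stages satisfies $Y(0)=X_n$, $Y(\tau')=X_{n+1}$ and $\tau'\dot Y(t)=x_{n+1}(t)-x_n(t)$. Put

$$\mathcal J(t)=\int_t^{\tau'}\nabla L(x_n)+\int_0^t\nabla L(x_{n+1}).$$

By Eq. (D2) and the affinity of $\nabla Q$, we have $\mathcal J(t)=\tau'\nabla L(Y(t))+O(\tau r^2)$.

The field $v$ is 2-Lipschitz. Summing Eq. (7) shows that either path satisfies, for $0\le t\le t'\le\tau$,

$$x(t')-x(t)=-\int_t^{t'}\nabla L(x)-\frac\gamma2(t'-t)v(u_n)+O(\tau r^2).\tag{D4}$$

Indeed, complete cycles contribute an error $O(\tau h^2+\tau\gamma r)$. By Eq. (D1), the at most two incomplete cycles contribute $O(h^2)$.

For $t\le\tau$, write

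$$x_{n+1}(t)-x_n(t)=[u_n-x_n(t)]+[\theta_{n+1}-u_n]+[x_{n+1}(t)-\theta_{n+1}].$$

Apply Eq. (D4) to the outer terms and Eq. (8) to the middle one. The coefficients of $v(u_n)$ sum to $\frac\gamma2[-(\tau-t)+\tau-t]=0$. Hence

$$\tau'\dot Y(t)=-\mathcal J(t)+O(\tau r^2).$$

For $t\in[\tau,\tau']$, we have $\dot Y(t)=\dot Y(\tau)$ and

$$\|\mathcal J(t)-\mathcal J(\tau)\|\le b\|u_{n+1}-u_n\|=b\tau'\|\dot Y(t)\|.$$

Since $b\le1/2$ and $r^2=\kappa^2\epsilon$, every $t\in[0,\tau']$ satisfies

$$\|\dot Y+\nabla L(Y)\|\le\tfrac12\|\dot Y\|+\epsilon/8.$$

If $\|\dot Y(t)\|\le\epsilon/2$, this gives $\|\nabla L(Y(t))\|<\epsilon$. If there is no such $t$, then throughout the interval

$$\frac d{dt}L(Y)\le-\tfrac12\|\dot Y\|^2+\tfrac\epsilon8\|\dot Y\|\le-\epsilon^2/16.$$

Integration completes the proof. ∎

### 3. The other transitions

**Lemma 5.**

(a) If stage $n$ is fast, then $L(\theta_{n+1})\le L(\theta_n)-\Delta/4$.

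(b) If stage $n$ is slow, then $L(X_n)\le L(\theta_n)+\Delta/8$.

(c) If stage $n$ is slow and stage $n+1$ is fast, then $L(\theta_{n+2})\le L(X_n)-\Delta/4$.

*Proof.* Along any curve with $\dot x=-\nabla q(x)+e$,

$$\frac d{dt}q(x)\le\tfrac14\|e\|^2,\qquad\frac d{dt}q(x)\le-\tfrac12\|\dot x\|^2+\tfrac12\|e\|^2.\tag{D5}$$

(a) A fast path moves a distance of at least $r$ in time at most $\tau$, so $\int\|\dot x_n\|^2\ge\Delta$. Apply the second inequality of Eq. (D5) with $q=L$, using Eq. (D1).

(b) By Eqs. (D1) and (D2), the unextended paths of stages $n$ and $n+1$ satisfy $\dot x=-\nabla Q(x)+e$ with $\|e\|\le C\kappa r/\tau$. Work in an orthonormal eigenbasis of $\nabla^2Q$, so that $Q=\sum_iQ_i$. Here $Q_i$ depends only on coordinate $i$ and has second derivative $a_i\in[-1,1]$.

For stage $n$, put $E_i=\frac14\int_0^\tau e_i^2$, so that $\sum_iE_i\le C\kappa\Delta$. By the intermediate value theorem, coordinate $i$ of the path equals coordinate $i$ of $X_n$ at some time in $[0,\tau]$. Apply the first inequality of Eq. (D5) to this coordinate, before and after that time. This gives

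$$Q_i(X_n)\le Q_i(\theta_n)+E_i,\qquad Q_i(u_n)\le Q_i(X_n)+E_i.\tag{D6}$$

Summing the first of these and using Eq. (D2) proves (b).

(c) Put $w=u_n-b\nabla Q(u_n)$ and $\sigma=\theta_{n+1}-w$. Equations (8) and (D2) give $\|\sigma\|\le C\kappa r$. Since $b|a_i|\le1/2$, we have $Q_i(w)\le Q_i(u_n)$. By Eq. (D6),

$$Q_i(w)\le Q_i(X_n)+E_i.\tag{D7}$$

Let $y=x_{n+1}$ have duration $t_1\le\tau$, and put $D=y(t_1)-y(0)$, so that $\|D\|\ge r$. The subscripts $-$ and $+$ denote the coordinates with $a_i<0$ and $a_i\ge0$ respectively.

*Concave coordinates.* Fix $i$ with $a_i<0$. Put $\beta=\partial_iQ(X_n)$, $d=(w-X_n)_i$ and $q(t)=\beta t+a_it^2/2$. Then $q(d)\le E_i$ by Eq. (D7), and

$$Q_i(y(0))-Q_i(X_n)=q(d+\sigma_i).$$

If $|d|\le2|\sigma_i|$, concavity gives $q(d+\sigma_i)\le3|\beta\sigma_i|$. Otherwise, $\lambda=1+\sigma_i/d$ lies in $[1/2,3/2]$, and

$$q(d+\sigma_i)=\lambda^2q(d)-\lambda\beta\sigma_i\le3E_i+3|\beta\sigma_i|.$$

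Summing over $i$ and using Eq. (D3) gives $Q_-(y(0))\le Q_-(X_n)+C\kappa\Delta$. The second inequality of Eq. (D5) now yields

$$Q_-(y(t_1))\le Q_-(X_n)-\frac{\|D_-\|^2}{2t_1}+C\kappa\Delta.\tag{D8}$$

*Convex coordinates.* Convexity, the bound $\|y-w\|\le3r$ and the first inequality of Eq. (D5) give

$$\frac d{dt}\frac{\|y_+-w_+\|^2}2\le Q_+(w)-Q_+(y(t))+3r\|e\|\le Q_+(w)-Q_+(y(t_1))+C\kappa\Delta.$$

Integrate over $[0,t_1]$, divide by $t_1$ and use Eq. (D7). We obtain

$$Q_+(y(t_1))\le Q_+(X_n)-\frac{\|D_++\sigma_+\|^2-\|\sigma_+\|^2}{2t_1}+C\kappa\Delta.\tag{D9}$$

Adding Eqs. (D8) and (D9) gives

$$Q(y(t_1))-Q(X_n)\le-\frac{\|D\|^2-2\|D\|\|\sigma\|}{2t_1}+C\kappa\Delta\le-\big(\tfrac12-C'\kappa\big)\Delta.$$

Since $y(t_1)=\theta_{n+2}$, Eq. (D2) proves (c). ∎

### 4. Counting the stages

Put $\Phi_0=L(\theta_1)$. Let $\Phi_n=L(X_n)$ after a slow stage and $\Phi_n=L(\theta_{n+1})$ after a fast stage. Consider any initial sequence of stages in which the algorithm has not terminated. Suppose that it contains $n_f$ fast stages, and $n_s$ slow stages that directly follow a slow stage.

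By Lemmas 4 and 5, each stage of the first kind lowers $\Phi$ by at least $\Delta/4$, and each stage of the second kind lowers it by at least $\tau\epsilon^2/16$. There are at most $n_f+1$ other stages, and each raises $\Phi$ by at most $\Delta/8$. Since $|L|\le1$,

$$n_f\Delta/8+n_s\tau\epsilon^2/16\le2+\Delta/8\le3.$$

Moreover, $\Delta=\kappa^2\epsilon/\tau\ge\kappa^2\tau\epsilon^2$. With $\kappa$ now fixed, the algorithm terminates after $O(1/(\tau\epsilon^2))$ stages, and its output is $\epsilon$-stationary by Lemma 4.

Each stage uses at most two synchronizations and at most $2Km+2=O(K\tau^2/\sqrt\epsilon)$ local steps. The output uses one further synchronization. This gives both bounds of the theorem. ∎

## Appendix E: Proof of Theorem 3

**Lower bounds.** If $R\le c_0\epsilon^{-2}/3$, one of the other two terms in the first inequality of Eq. (5) is at least $c_0\epsilon^{-2}/3$. Hence

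$$T=\Omega\big(\min\{\epsilon^{-3},\epsilon^{-4-1/p}/R\}\big).$$

For $p=2$, this is the stated bound. For $p=1$, it is $\Omega(\epsilon^{-3})$, because $R=O(\epsilon^{-2})$. The bound $T=\Omega(\epsilon^{-2})$ holds for every $R$.

**Frequent synchronization.** Taking learning rate 1 and averaging after every step gives gradient descent on $L$. A step from a point with gradient norm above $\epsilon$ lowers $L$ by more than $\epsilon^2/2$. Since $|L|\le1$, at most $6\epsilon^{-2}$ steps and synchronizations suffice to find and output an $\epsilon$-stationary point.

**One synchronization.** Run mirrored cycles with $h=\epsilon/8$. Equation (D1) needs only 1-smoothness, and gives $\|\dot x+\nabla L(x)\|\le\epsilon/4$. At the first cycle with $\|\dot x\|\le\epsilon/2$, output its starting point, which is $\epsilon$-stationary. Every earlier cycle lowers $L$ by at least $h\epsilon^2/8$. Thus $O(K\epsilon^{-3})$ steps suffice. This matches the lower bound for $p=1$, and also for $p=2$ when $R\le C\epsilon^{-3/2}$, where $C\ge1$ is the constant of Theorem 2.

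**The intermediate range.** For $p=2$ and $C\epsilon^{-3/2}<R\le c\epsilon^{-2}$, take $\tau=C\epsilon^{-2}/R$. This lies in $[1,\epsilon^{-1/2}]$. By Theorem 2, Mirror-QUDIO uses at most $R$ synchronizations and $O(K\epsilon^{-9/2}/R)$ local steps. ∎
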